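# GLOBAL OPTIMALITY FOR FORWARD BANG-BANG TRAJECTORIES WITH DWELL TIME IN RANDOM QUANTUM SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum time problem for an $N$-level quantum system. Its Hamiltonian takes values in the symmetric convex hull of independent GUE matrices $H_1,\dots,H_m$ and of a fixed family of Hamiltonians of norm at most one, for example all Pauli strings. We prove that there are absolute constants $a,c>0$ with the following property. If $m\le N^c$ and the fixed family has at most $\exp(N^c)$ elements, then, with probability tending to one, every bang-bang control which uses only $+H_1,\dots,+H_m$, has arcs of length at least $a$, and lasts at most $N^c$ is the unique globally time-optimal control for its end point. The competitors are all measurable controls. For $n$ qubits, the associated $\ell^1$ complexity therefore equals the elapsed time exactly, up to time $2^{cn}$. We also prove that reaching the end point of any forward control within $\varepsilon$ saves at most a fraction $9\sqrt{m\varepsilon}$ of the time, for durations from $1$ up to order $\varepsilon^{3/2}\sqrt N(\log q)^{-1/4}$, where $q$ is the number of generators.

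**Key words.** optimal control, bang-bang controls, global optimality, random matrices, free probability, quantum complexity

**AMS subject classifications.** Primary, 49K15; Secondary, 49K30, 60B20, 46L54, 81Q93

## 1. Introduction

The general sufficient conditions for bang-bang controls are local. Agrachev, Stefani, and Zezza [ASZ02] considered regular extremals with simple switches satisfying a strict Legendre condition. They proved strong local optimality when the second variation with respect to the switching times is positive. They also observed that nothing has to be checked at second order when no variation of the switching times satisfies the linearized constraints. Two questions remain: which bang-bang controls have the required adjoint covector, and can a distant trajectory do better? In low dimension one answers them by constructing the optimal synthesis, and the answer is restrictive. The maximum principle ties the lengths of the arcs to each other, and long concatenations are not optimal; see, for example, [BC05].

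We show that the opposite happens for a typical bilinear quantum system of high dimension. Let the vertices of the control polyhedron be independent random $N\times N$ Hamiltonians. Up to a time which is a power of $N$, every choice of switching times separated by a fixed dwell time gives an extremal of the kind considered in [ASZ02], and this extremal is the unique global minimizer. This remains true when the competitors may reverse the Hamiltonians and use a large family of additional fixed ones.

The question is also a basic one in quantum complexity. Nielsen [Nie06] proposed to measure the complexity of a unitary operator by a right-invariant distance. For an $\ell^1$ norm on the generators this is a minimum time problem with controls in a polyhedron; see also [NDGD06]. Brown and Susskind [BS18] conjectured that the complexity of a generic evolution of $n$ qubits grows linearly for a time exponential in $n$. We obtain this in a random matrix model, and in exact form: the complexity is equal to the time. Our random Hamiltonians are not local and are counted among the generators, so the conjecture for local Hamiltonians is not settled here.

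The method is to compare the system with its limit as $N\to\infty$, in which the random matrices become free semicircular operators. In that limit a class of one-forms along trajectories is exact, so their integrals are determined by the end point. This replaces the exactness of the Poincaré–Cartan form on a field of extremals, and it holds on the whole state space. It forces every competitor to be close to the reference control.

The comparison has a small error, so it cannot by itself give exact optimality. The bang-bang structure is needed a second time to show that the first variation of the end point dominates the second order remainder. This is a homogeneous inequality, and it survives the error. The main difficulty is that all constants must be polynomial in the number of switches. Losing a fixed factor at each switch would give only times of order $\log N$.

Further local conditions for bang-bang and piecewise regular extremals are in [MO04, PS11, AM26]. For Riemannian complexity metrics, conjugate points were studied numerically in [DN08], and local minimality for chaotic Hamiltonians was argued in [BDKP20] under a hypothesis on the eigenstates. For most random local circuits, linear lower bounds on the gate count, with a slope that decreases with $n$, are proved in [HFK+22] for exact implementation and in [CHH+24] for approximate implementation. When a GUE Hamiltonian is not among the generators, the complexity of its evolution jumps almost at once [KOH23]. We are not aware of an earlier result proving exact global optimality of prescribed bang-bang controls over a comparable horizon.

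The free limit of the trajectories was studied in [CT24]. Recovering a path from its end point in that limit is in the spirit of [HL10], and the conclusion is a nonlinear analogue of the neighborliness of random polytopes [DT05]. Other borrowed tools are credited where they are used.

## 2. Statement of the results

Let $\tau_N=N^{-1}\mathrm{Tr}$. Let $H_1,\dots,H_m$ be independent GUE matrices, that is, Hermitian $N\times N$ matrices with density proportional to $\exp(-N\,\mathrm{Tr}H^2/2)$. Let $K_1,\dots,K_p$, $p\ge0$, be deterministic Hermitian matrices of norm at most one. Set $q=2m+2p$ and
$$(X_1,\dots,X_q)=(H_1,\dots,H_m,-H_1,\dots,-H_m,K_1,\dots,K_p,-K_1,\dots,-K_p).$$
Let $\Delta=co\{e_1,\dots,e_q\}$ be the unit simplex. A *control of duration $T$* is a measurable map $v:[0,T]\to\Delta$. Its trajectory is the solution of
$$\dot U_v(t)=-iX(v(t))\,U_v(t),\qquad U_v(0)=1,\qquad X(v):=\sum_{\alpha=1}^q v_\alpha X_\alpha. \tag{2.1}$$
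The minimum time $d(U)$ needed to reach a scalar multiple of $U$ is the $\ell^1$ complexity of $U$ for these generators. A control is *forward* if $v_\alpha=0$ for $\alpha>m$.

ASSUMPTION 2.1 (forward bang-bang control with dwell time $a$). *There are times $0=t_0<t_1<\dots<t_r=T$ and indices $j_k\in\{1,\dots,m\}$, with $j_k\ne j_{k+1}$, such that*
$$u(t)=e_{j_k}\ \text{ for } t\in(t_{k-1},t_k),\qquad a_k:=t_k-t_{k-1}\ge a.$$

Let $x_0$ be uniformly distributed on the unit sphere of $\mathbb C^N$ and independent of the $H_j$. If $p=0$, unitary invariance allows any fixed unit vector instead.

THEOREM 2.2. *There are absolute constants $a,c,N_0>0$ such that, if $N\ge N_0$, $m\le N^c$, and $p\le\exp(N^c)$, the following holds with probability at least $1-\exp(-N^c)$. Let $u$ be any control satisfying Assumption 2.1 with $T\le N^c$, and let $v$ be any control of duration $T'\le T$. If $U_v(T')x_0$ is a scalar multiple of $U_u(T)x_0$, then $T'=T$ and $v=u$ almost everywhere.*

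*In particular $d(U_u(T))=T$, and $u$ is the unique time-optimal control, both for the operator $U_u(T)$ and for the state $U_u(T)x_0$.*

The event is the same for all $u$ and $v$, so the controls may depend on the matrices. For approximate targets we need neither the bang-bang structure nor the dwell time, and the horizon is explicit.

THEOREM 2.3. *There are absolute constants $c,C>0$ such that, for $0<\varepsilon\le1$, the following holds with probability at least $1-Cme^{-c\varepsilon N}$. Let $u$ be any forward control whose duration satisfies*
$$1\le T\le c\,\varepsilon^{3/2}N^{1/2}(\log q)^{-1/4}.$$
*Let $v$ be any control of duration $T'$ such that $F=\zeta U_v(T')-U_u(T)$ satisfies $\tau_N(F^*F)\le\varepsilon^2$ for some $|\zeta|=1$. Then*
$$T'\ge(1-9\sqrt{m\varepsilon})\,T .$$

### 2.1. The finite-dimensional subproblem

Consider the system induced by (2.1) on the projective space, with both end points fixed.

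COROLLARY 2.4. *The event in Theorem 2.2 can be chosen so that the following also holds for every $u$ in that theorem. The trajectory of $x_0$ has an adjoint covector which is regular, has simple switching points, and satisfies the strict bang-bang Legendre condition, in the sense of* [ASZ02, Assumptions 2.1–2.3]. *Moreover, the differential of its end point with respect to the switching times is injective.*

All these trajectories are therefore in the first order case of [ASZ02, Remark 2.7].

### 2.2. Two examples

*Remark* 2.5. For $m=2$, the forward controls describe the single-input system with Hamiltonian $A+wB$, $|w|\le1$, where $A=(H_1+H_2)/2$ and $B=(H_1-H_2)/2$ are independent. Theorem 2.2 applies to all of its bang-bang controls with dwell time $a$ and duration at most $N^c$. They can have about $N^c/a$ switches.

*Remark* 2.6. Let $N=2^n$ and let the $K_l$ be all the Pauli strings, as in the metric $F_1$ of [Nie06]. Already for $m=1$ we obtain $d(e^{-itH_1})=t$ for $0\le t\le2^{cn}$. On the other hand, every unitary is $e^{-iY}$ with $\|Y\|\le\pi$, and by the Cauchy–Schwarz inequality the Pauli coefficients of $Y$ have $\ell^1$ norm at most $\pi N$. Hence $d\le\pi N$, and the horizon in Theorem 2.2 is optimal up to the value of $c$. We do not determine the best $c$ or the best $a$.

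## 3. The free system

This section is deterministic and contains the main estimates. We refer to [NS06] for free probability.

Let $(\mathcal A,\tau)$ be the tracial von Neumann free product of $(M_N(\mathbb C),\tau_N)$ and of algebras $\mathcal A_1,\dots,\mathcal A_m$. Each $\mathcal A_j$ is generated by a self-adjoint element $S_j$ with the semicircle law $\nu$ on $[-2,2]$. We write $\|y\|$ for the operator norm, $\langle y,z\rangle=\tau(y^*z)$, and $|y|=\langle y,y\rangle^{1/2}$. The corresponding Hilbert space is $L^2$. For operators on $L^2$ we use the trace norm $\|\cdot\|_{\rm tr}$, the Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$, and the notation $|y\rangle\langle z|$ for rank one operators.

Replacing $H_j$ by $S_j$ in (2.1) gives the *free system*. We denote its Hamiltonian by $\mathsf X(v)$ and its trajectories by $g_v(t)$. They are $1$-Lipschitz curves in $L^2$. The coefficient of $S_j$ in $\mathsf X(v)$ is $\bar v_j:=v_j-v_{m+j}$.

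From now on $c,C$ are positive absolute constants which may change from line to line, and $O(B)$ has norm at most $CB$. We fix a number $R\ge\max(2,T,m)$. We write $A\lesssim B$ for $A\le R^CB$, and $O_R(B)$ for a quantity of norm $\lesssim B$.

### 3.1. Currents

To a control $v$ of duration $T$ we associate the trace class operators
$$M^j_v:=\int_0^T\bar v_j(t)\,|g_v(t)\rangle\langle g_v(t)|\,dt,\qquad j=1,\dots,m.$$
They depend only on the end point, and not on its phase. The operators $\Lambda_j$ below are a form of Voiculescu's dual system [Voi98].

LEMMA 3.1. *There are isometries $\Lambda_j$ of $L^2$ such that, for every control $v$,*
$$M_v^j=i\,(\rho_v^*\Lambda_j\rho_v-\Lambda_j),\qquad\text{where }\ \rho_vy:=y\,g_v(T)^{-1}.$$

*Proof.* Write $\mathcal A=\mathcal A_j*\mathcal B$. Let $\mathcal H$ be the closed span of $1$ and of those alternating products of centered elements of $\mathcal A_j$ and $\mathcal B$ which begin with an element of $\mathcal B$. Multiplication identifies $L^2$ with $L^2(\mathcal A_j)\otimes\mathcal H$. In the basis of Chebyshev polynomials, multiplication by $S_j$ on $L^2(\mathcal A_j)$ is $\mathsf s+\mathsf s^*$, where $\mathsf s$ is the unilateral shift. Set $\Lambda_j=\mathsf s\otimes1$.

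Right multiplication by an element of $\mathcal B$ acts only on the second factor. The same is true of right multiplication by $S_j$ on $L^2(\mathcal A_j)\otimes(\mathcal H\ominus\mathbb C1)$. On $L^2(\mathcal A_j)\otimes1$ it acts as $\mathsf s+\mathsf s^*$, and $[\mathsf s+\mathsf s^*,\mathsf s]=|1\rangle\langle1|$. Thus the commutator of right multiplication by $\mathsf X(v)$ with $\Lambda_j$ is $\bar v_j|1\rangle\langle1|$. Consequently
$$\frac d{dt}\langle yg_v^{-1},\Lambda_j(zg_v^{-1})\rangle=-i\,\bar v_j\langle y,g_v\rangle\langle g_v,z\rangle ,$$
and the statement follows by integration. □

The next lemma converts bounds on matrix elements into bounds in the trace norm.

LEMMA 3.2. *Let $Y$ be an integral of operators $|y\rangle\langle z|$, with $\|y\|,\|z\|\le1$, against a complex measure of total variation at most $B$. Suppose that in each term either $y$ or $z$ lies on one of two given trajectories of duration at most $R$. Let $0<\vartheta\le1$, and suppose that $|\langle y,Yz\rangle|\le\vartheta B$ whenever $\|y\|,\|z\|\le1$. Then $\|Y\|_{\rm tr}\lesssim\vartheta^{1/3}B$.*

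*Proof.* Expanding one factor of $\mathrm{tr}(Y^*Y)$ gives $\|Y\|_{\rm HS}^2\le\vartheta B^2$. For $h\le1$ the two trajectories have an $h$-net with at most $4R/h$ points. Hence $Y$ is within $hB$, in the trace norm, of an operator of rank at most $8R/h$. Therefore
$$\|Y\|_{\rm tr}\le(8R/h)^{1/2}\|Y\|_{\rm HS}+hB.$$
Take $h=\vartheta^{1/3}$. □

### 3.2. The geometry of the reference trajectory

For the rest of the section $u$ satisfies Assumption 2.1. Set $g=g_u$, $g_k=g(t_k)$, and $w_k=e^{-ia_kS_{j_k}}$, so that $g_k=w_kg_{k-1}$. Define
$$V_k:=L^2(\mathcal A_{j_k})\,g_k,\qquad V_k^\circ:=V_k\ominus\mathrm{span}\{g_{k-1},g_k\},$$
$$Z:=\mathrm{span}\{g_0,\dots,g_r\},\qquad W_j:=\sum_{k:\,j_k=j}V_k .$$
The $k$th arc lies in $V_k$. Let $I_\alpha$ be the union of the closed arcs $[t_{k-1},t_k]$ with $j_k=\alpha$. Set
$$\omega_\alpha(t):=\min(1,\mathrm{dist}(t,I_\alpha)),$$
with $\omega_\alpha=1$ if $I_\alpha$ is empty.

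The function $\chi(t)=\tau(e^{-itS_j})=J_1(2t)/t$ is real and even. Both $\chi$ and $\chi'$ are $O(|t|^{-3/2})$, and $1-\chi(t)^2\ge c\min(1,t^2)$. Put
$$\kappa:=\sup_{t\ge a/2}\,(|\chi(t)|+|\chi'(t)|).$$
We take $a\ge4$ to be a sufficiently large absolute constant, so that $\kappa$ is as small as required below.

LEMMA 3.3. *If $y=\sum_{k=0}^r c_kg_k+\sum_{k=1}^r y_k$ with $y_k\in V_k^\circ$, then*
$$\tfrac12\Big(\sum|c_k|^2+\sum|y_k|^2\Big)\le|y|^2\le2\Big(\sum|c_k|^2+\sum|y_k|^2\Big).$$

*Proof.* Let $l=k+n+1$ with $n\ge0$, and let $f\in\mathcal A_{j_k}$, $f'\in\mathcal A_{j_l}$. Then
$$\langle fg_k,f'g_{l-1}\rangle=\tau(f'w_{l-1}\cdots w_{k+1}f^*). \tag{3.1}$$
For $n=0$ this is $\tau(f')\overline{\tau(f)}$. Hence $V_k^\circ$ is orthogonal to $V_{k-1}$ and to $V_{k+1}$.

For $n\ge1$ we use the moment-cumulant formula [NS06]. It expresses (3.1) as a sum of products of free cumulants, over the noncrossing partitions of the $n+2$ factors in which each block lies in a single algebra. There are at most $4^{n+2}$ such partitions. A cumulant of order $d$ is a combination of products of moments, with coefficients of total modulus at most $16^d$.

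Call a block *pure* if it contains neither $f'$ nor $f^*$. Since $u$ is forward, the moments of a pure block are values of $\chi$ at times at least $a$. Its cumulant is therefore at most $16^d\kappa$. The moments of the other blocks together contribute at most $|f||f'|$.

Adjacent factors belong to different blocks. Thus a block is directly nested in each gap between consecutive elements of a block, and at least one block is not nested. If there are $b$ blocks, this gives $n+2-b\le b-1$. So there are at least $(n-1)/2$ pure blocks, and there is one when $n=1$. In all cases there are at least $n/3$, and (3.1) is bounded by
$$64^{n+2}\kappa^{n/3}|f||f'|.$$

Regard $g_k$ as an element of $V_{\max(k,1)}$. Two distinct summands of $y$ which lie in equal or adjacent spaces $V_k$ are either orthogonal or are multiples of two vectors $g_k,g_l$ with $|\langle g_k,g_l\rangle|\le\kappa$. The other pairs are covered by the last bound. For small $\kappa$ the off-diagonal row sums of the normalized Gram matrix are at most $1/2$. □

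We call $y_k$ the *$k$th coordinate* of $y$. The lemma shows that $W_j$ is closed. Its orthogonal projection $P_j$ commutes with left multiplication by $S_j$.

LEMMA 3.4. *The following statements hold.*

1. *If $j\ne j'$ and $y\in L^2$, then $\mathrm{dist}(y,Z\cap W_j)\le C\,(\mathrm{dist}(y,W_j)+\mathrm{dist}(y,W_{j'}))$.*
2. *For $s\in\mathbb R$, the $k$th coordinate of $e^{-isS_{j_k}}g_{k-1}$ has norm at least $c\min(1,|s|,|s-a_k|)$. The $k$th coordinates of $S_{j_k}g_{k-1}$ and $S_{j_k}g_k$ have norm at least $c$.*
3. *For $j\le m$ and $t\in[0,T]$, $\mathrm{dist}(g(t),W_j)\ge c\,\omega_j(t)$.*
4. *If $y\in Z\cap W_{j_k}$ and $\beta\in\mathbb C$, then $\mathrm{dist}(w_ky+\beta S_{j_k}g_k,Z)\ge c|\beta|$.*

*Proof.* Write $S=S_{j_k}$ and $w=w_k$.

1. If $j_k=j$, the $k$th coordinates of $P_jy$ and of $P_jy-P_{j'}y$ coincide. Remove these coordinates from $P_jy$ and apply Lemma 3.3.

2. The norm in question is $\mathrm{dist}(e^{-isS},\mathrm{span}\{1,w\})$. By the symmetry $s\mapsto a_k-s$ we may assume $s\le a_k/2$. The vector $z=e^{-isS}-\chi(s)$ is orthogonal to $1$, and $|z|\ge c\min(1,|s|)$. Moreover
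$$|\langle z,w\rangle|=|\chi(a_k-s)-\chi(s)\chi(a_k)|\le4\kappa\min(1,|s|).$$
For small $\kappa$ the distance is at least $|z|/2$. Letting $s\to0$ and $s\to a_k$ gives the second assertion.

3. Let $t$ belong to the $k$th arc, with $j_k\ne j$, and let $t_*$ be the nearest end of this arc. The $k$th coordinate vanishes on $W_j$. So statement 2 suffices if $|t-t_*|\ge1/4$ or if $t_*\in I_j$. Otherwise Lemma 3.3 gives $\mathrm{dist}(g(t_*),W_j)\ge2^{-1/2}$, and $|g(t)-g(t_*)|\le1/4$.

4. The vector $y$ is a combination of end points of arcs with generator $S$, and $w$ preserves each of the corresponding spaces $V_l$. Thus the $k$th coordinate of $wy+\beta Sg_k$ has norm at least $|\beta|\,\mathrm{dist}(Sw,\mathrm{span}\{1,w,w^2\})$. The unit vectors $1,w,w^2,Sw$ have mutual inner products of modulus at most $\kappa$. □

### 3.3. Localization of the competitors

We write $\|\cdot\|_1$ for the $L^1$ norm of controls, using the $\ell^1$ norm on $\mathbb R^q$.

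PROPOSITION 3.5. *Let $v$ have duration $T$ and let $0<\varepsilon\le1$. If $|\zeta g_v(T)-g_r|\le\varepsilon$ for some $|\zeta|=1$, then $\|v-u\|_1\lesssim\varepsilon^{1/9}$.*

*Proof.* Write $x(t)=g_v(t)$. By Lemma 3.1, $|\langle y,(M_v^j-M_u^j)z\rangle|\le2\varepsilon$ whenever $\|y\|,\|z\|\le1$. Lemma 3.2 gives
$$\|M_v^j-M_u^j\|_{\rm tr}\le\varepsilon_1:=R^C\varepsilon^{1/3}.$$
Take traces and sum over $j$, using $1-\sum_j\bar v_j\ge\sum_{\alpha>m}v_\alpha$. Then take traces against $1-P_j$, which annihilates $M_u^j$. We obtain
$$\int_0^T\sum_{\alpha>m}v_\alpha\,dt\le m\varepsilon_1,\qquad\int_0^Tv_j\,\mathrm{dist}(x,W_j)^2\,dt\le(m+1)\varepsilon_1. \tag{3.2}$$
Set $\mu=4m^2\varepsilon_1^{1/3}$. We may assume that $R\mu$ is below any prescribed absolute constant, since otherwise the conclusion follows from $\|v-u\|_1\le2T$.

Let $J(t)=\{j\le m:\mathrm{dist}(x(t),W_j)\le\mu\}$. By (3.2),
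$$\int_0^T\sum_{\alpha\notin J(t)}v_\alpha(t)\,dt\le\mu . \tag{3.3}$$
The times at which $x(t)$ is farther than $\varepsilon_1^{1/3}$ from every $W_j$ have measure at most $3m^2\varepsilon_1^{1/3}$. Since $x$ is $1$-Lipschitz, $J(t)$ is never empty.

Let $\Sigma$ be the closed set consisting of $0$, $T$, and the times at which $J(t)$ has at least two elements. By connectedness, $J(t)$ is a constant singleton on each component of $[0,T]\setminus\Sigma$. By statement 1 of Lemma 3.4 and the hypothesis on $x(T)$,
$$\mathrm{dist}(x(t),Z)\le C\mu,\qquad t\in\Sigma. \tag{3.4}$$

Starting from $s_0=0$, we construct times $s_k\in\Sigma$ such that
$$|s_k-t_k|\le C_1k\mu,\qquad|x(s_k)-g_k|\le C_1k\mu. \tag{3.5}$$
The constants in the induction step will not depend on $C_1$, provided $C_1R\mu$ is small.

Suppose $s_{k-1}$ is given. Let $c_0$ be a small absolute constant and let $s^*$ be the last point of $\Sigma$ in $[s_{k-1},s_{k-1}+c_0]$. Note that $s^*<T$. On this interval $|x-g_{k-1}|\le2c_0$, so $J\subseteq\{j_{k-1},j_k\}$ by Lemma 3.3. For $k=1$ the index $j_{k-1}$ is omitted. By (3.3),
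$$x(s^*)-x(s_{k-1})=-i(b'S_{j_{k-1}}+b''S_{j_k})g_{k-1}+O\big(c_0(b'+b'')+\mu\big),$$
where $b',b''\ge0$ and $b'+b''=s^*-s_{k-1}+O(\mu)$. By statement 2 of Lemma 3.4, the first term on the right has distance at least $c(b'+b'')$ from $Z$. For small $c_0$, (3.4) therefore gives $s^*-s_{k-1}\le C\mu$.

It follows that $s^*$ is the left end of a component $(s^*,s_k)$ of $[0,T]\setminus\Sigma$, of length $b\ge c_0/2$. On this component $J=\{j\}$ with $j\in\{j_{k-1},j_k\}$, and
$$x(s_k)=e^{-ibS_j}x(s^*)+O(\mu). \tag{3.6}$$
Hence $e^{-ibS_j}g_{k-1}$ is within $(C_1k+C)\mu$ of $Z$. Statement 2 of Lemma 3.4, applied to the arc $k-1$ with $s=a_{k-1}+b$, excludes $j=j_{k-1}$. Thus $j=j_k$, and the same statement shows that $\beta:=b-a_k$ is $O(C_1k\mu)$.

We now remove the dependence on $k$ from this bound. We have $j_k\in J(s^*)$, so $x(s^*)$ is within $C\mu$ of some $y\in Z\cap W_{j_k}$. If $s^*=0$ we take $y=g_0$. Then (3.6) becomes
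$$x(s_k)=w_ky-i\beta S_{j_k}g_k+O\big(\beta^2+|\beta|\,|y-g_{k-1}|+\mu\big).$$
By (3.4) and statement 4 of Lemma 3.4, $|\beta|\le C\mu$. Since $w_k$ is unitary, (3.6) gives
$$|x(s_k)-g_k|\le|x(s_{k-1})-g_{k-1}|+C\mu .$$
This proves (3.5) for a suitable absolute $C_1$.

We have also shown that $v$ differs from $e_{j_k}$ on $[s_{k-1},s_k]$ by $O(\mu)$ in $L^1$. With (3.5), this yields $\|v-u\|_1\le CR^2\mu$. □

### 3.4. The first variation at the switching points

Let $v$ have duration $T$ and put $\delta v=v-u$. For $1\le k<r$ define
$$\sigma_k(t):=\begin{cases}v_{j_{k+1}}(t),&t_k-1<t<t_k,\\-v_{j_k}(t),&t_k<t<t_k+1,\\0&\text{otherwise,}\end{cases}$$
$$\beta_k:=\int\sigma_k\,dt,\qquad\gamma_k:=\int|t-t_k|\,|\sigma_k|\,dt.$$
For $k=0$ and $k=r$ these quantities are zero. The number $\beta_k$ is the net advance of the $k$th switch. We measure the variation by
$$D:=\sum_k|\beta_k|+\int_0^T\sum_\alpha v_\alpha\omega_\alpha\,dt,\qquad E:=\int_0^T\sum_\alpha v_\alpha\omega_\alpha^2\,dt .$$
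The definitions give $E\le D\le C\|\delta v\|_1$ and $\sum\gamma_k\le D$. Also, $D=0$ only if $v=u$ almost everywhere. Moreover,
$$\Big\|\delta v-\sum_k\sigma_k(e_{j_{k+1}}-e_{j_k})\Big\|_1\le2E,\qquad\sum_k\int(t-t_k)^2|\sigma_k|\,dt\le E, \tag{3.7}$$
$$D\le\sum_k(|\beta_k|+\gamma_k)+E. \tag{3.8}$$

On each interval $[t_k-1,t_k+1]$, $1\le k<r$, put
$$\varphi(t):=\Big(\int_{t_k-1}^t(\sigma_k-\beta_k/2)\,dt'\Big)(e_{j_{k+1}}-e_{j_k}),$$
and put $\varphi=0$ elsewhere. Then $\varphi$ is Lipschitz and
$$\delta v=\dot\varphi+\psi,\qquad\|\varphi\|_1+\|\psi\|_1\le CD,\qquad\sup|\varphi|\le C\|\delta v\|_1. \tag{3.9}$$

The derivative of $g_u(t)$ in the direction $\delta v$ is
$$\delta g(t)=-i\,g(t)L_t,\qquad L_t:=\int_0^tg^{-1}\mathsf X(\delta v)\,g\,dt'.$$

PROPOSITION 3.6. *For every $\theta\in\mathbb R$ we have $D\lesssim|L_T-\theta|$.*

*Proof.* Suppose that $D>0$ and $|L_T-\theta|\le\vartheta D$ with $0<\vartheta\le1$. We must show that $\vartheta\ge R^{-C}$. The derivative of the current is
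$$\delta M^j=\int_0^T\delta\bar v_j\,|g\rangle\langle g|\,dt+\int_{I_j}\big(|\delta g\rangle\langle g|+|g\rangle\langle\delta g|\big)\,dt. \tag{3.10}$$
Integrate the terms containing $\dot\varphi$ by parts, both here and in $L_t$. By (3.9), $\|L_t\|\le C(|\varphi(t)|+D)$, and $\delta M^j$ takes the form required in Lemma 3.2 with $B=CRD$.

Next differentiate the identity in Lemma 3.1. Adding a real scalar to $L_T$ does not change the result. Hence $|\langle y,\delta M^jz\rangle|\le2|L_T-\theta|$ for $\|y\|,\|z\|\le1$. Lemma 3.2 gives
$$\|\delta M^j\|_{\rm tr}\lesssim\varepsilon,\qquad|L_T-\theta|\le\varepsilon,\qquad\text{where }\varepsilon:=\vartheta^{1/3}D. \tag{3.11}$$
By (3.8), it suffices to prove that $E$, $\gamma_k$, and $|\beta_k|$ are all $\lesssim\varepsilon$.

*Step 1: the bound on $E$.* Since $\mathrm{Re}\langle g,\delta g\rangle=0$, and $(1-P_j)g=0$ on $I_j$, we have
$$\mathrm{tr}\,\delta M^j=\int_0^T\delta\bar v_j\,dt,\qquad\mathrm{tr}\big((1-P_j)\delta M^j\big)=\int_0^T\bar v_j\,\mathrm{dist}(g,W_j)^2\,dt .$$
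Arguing as for (3.2) and using statement 3 of Lemma 3.4, we obtain $E\lesssim\varepsilon$.

*Step 2: the bound on $\gamma_k$.* Put $B_k=S_{j_{k+1}}-S_{j_k}$ for $1\le k<r$. Put $\xi_k=-ig_kL_{t_k+1}$ for $0\le k<r$, and $\xi_r=-ig_rL_T$. Fix $j$. For an arc $l$ with $j_l=j$ set
$$z_l:=(1-P_j)\xi_{l-1},\qquad n_l:=(1-P_j)S_{j_{l-1}}g_{l-1}\quad(n_1:=0).$$
We claim that, in the trace norm,
$$(1-P_j)\,\delta M^j=\sum_{l:\,j_l=j}Y_l+O_R(E), \tag{3.12}$$
where, for some vectors $n_l'$,
$$Y_l=\int_0^{a_l}|e^{-isS_j}z_l\rangle\langle e^{-isS_j}g_{l-1}|\,ds+i\gamma_{l-1}|n_l\rangle\langle g_{l-1}|+|n_l'\rangle\langle g_l| .$$

Consider the first integral in (3.10), multiplied by $1-P_j$. Up to $O(E)$, only the unit intervals just before and just after these arcs contribute. Just before the arc $l$,
$$(1-P_j)g(t)=i\,|t-t_{l-1}|\,n_l+O\big((t-t_{l-1})^2\big).$$
By (3.7), this produces the part of $i\gamma_{l-1}|n_l\rangle\langle g_{l-1}|$ corresponding to $t<t_{l-1}$, with error $O(E)$. The interval just after the arc similarly produces a term $|n'\rangle\langle g_l|$.

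In the second integral only $|(1-P_j)\delta g\rangle\langle g|$ remains. On the arc $l$, (3.7) gives
$$\begin{aligned}\delta g(t)={}&e^{-i(t-t_{l-1})S_j}\xi_{l-1}+i\,g(t)\int_t^T\sigma_{l-1}\,g^{-1}B_{l-1}g\,dt'\\&-i\,g(t)\int_0^t\sigma_l\,g^{-1}B_lg\,dt'+O(E).\end{aligned}$$
The first term produces the integral in $Y_l$. In the contribution of the second term, replace $g(t)$ and $g(t')$ by $g_{l-1}$. After integration in $t$, the error is $O(E)$ by (3.7). We have $\sigma_{l-1}\le0$ on this arc and $(1-P_j)B_{l-1}g_{l-1}=-n_l$. So this term produces the rest of $i\gamma_{l-1}|n_l\rangle\langle g_{l-1}|$. The third term contributes to $n_l'$ in the same way. This proves (3.12).

The range of $Y_l^*$ lies in $V_l$, and distinct arcs with generator $S_j$ have no common end. Thus Lemma 3.3, (3.11), and Step 1 give $\|Y_l\|_{\rm HS}\lesssim\varepsilon$. Identifying $V_l$ with $L^2(\nu)$ by $f\mapsto f(S_j)g_{l-1}$, we find
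$$\|Y_l\|_{\rm HS}^2=\int\big|F(\lambda,S_j)z_l+i\gamma_{l-1}n_l+e^{ia_l\lambda}n_l'\big|^2\,d\nu(\lambda),$$
where $F(\lambda,\lambda')=\int_0^{a_l}e^{is(\lambda-\lambda')}ds$.

Fix $\lambda'\in[-2,2]$. In $L^2(\nu)$, the inner products of $F(\cdot,\lambda')$ with $1$ and with $e^{ia_l\lambda}$ are bounded by $\int_0^\infty|\chi|<\infty$. On the other hand $|F|\ge a_l/2$ for $|\lambda-\lambda'|\le1/a_l$, and this set has $\nu$-measure at least $ca_l^{-3/2}$. So the squared norm of $F(\cdot,\lambda')$ is at least $ca_l^{1/2}$.

For large $a$, the Gram matrix of these three functions is therefore at least $1/2$, uniformly in $\lambda'$. The spectral theorem for left multiplication by $S_j$ now gives
$$\|Y_l\|_{\rm HS}^2\ge\tfrac12\big(|z_l|^2+\gamma_{l-1}^2|n_l|^2\big).$$
For $l\ge2$ we have $|n_l|\ge c$, by statement 2 of Lemma 3.4. Hence $\gamma_k\lesssim\varepsilon$ and $|z_l|\lesssim\varepsilon$ for all $k$ and $l$.

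*Step 3: the bound on $\beta_k$.* By the first two steps,
$$\xi_k=w_k\xi_{k-1}-i\beta_kB_kg_k+O_R(\varepsilon).$$
Put $y_k=\xi_k+i\beta_kS_{j_{k+1}}g_k$, where terms containing $\beta_0$ or $\beta_r$ are zero. Then
$$y_k=w_ky_{k-1}+i(\beta_k-\beta_{k-1})S_{j_k}g_k+O_R(\varepsilon). \tag{3.13}$$
We have $(1-P_{j_k})y_{k-1}=z_k=O_R(\varepsilon)$. By (3.13), $(1-P_{j_k})y_k=O_R(\varepsilon)$ as well. So statement 1 of Lemma 3.4 shows that $y_k$ is within $O_R(\varepsilon)$ of $Z\cap W_{j_{k+1}}$ for $0<k<r$.

At the two ends, $y_0=O(E)$ and $|y_r+i\theta g_r|\le\varepsilon$. Statement 4 of Lemma 3.4, applied to (3.13), therefore gives $|\beta_k-\beta_{k-1}|\lesssim\varepsilon$ for every $k$. Since $\beta_0=0$, we conclude that $|\beta_k|\lesssim\varepsilon$. □

## 4. Proof of the theorems

The list of generators in (2.1) is symmetric. Hence products of end points and of their inverses are again end points, and the durations add. Also, any control can be prolonged by the value $(e_1+e_{m+1})/2$ without moving its end point. The same holds in the free system.

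### 4.1. Comparison with the free system

In this subsection $U_v$ and $g_v$ denote end points. We use the following standard facts; see [AGZ10].

- $\mathbb P(\|H_j\|>3)\le Ce^{-cN}$.
- A real $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by more than $\eta$ with probability at most $2e^{-\eta^2/2L^2}$.
- For a fixed unitary $U$, $\mathbb P(|\langle x_0,Ux_0\rangle-\tau_N(U)|>\eta)\le Ce^{-cN\eta^2}$.
- Independent GUE matrices of size $kN$, together with the matrices $K_l\otimes1_k$, converge in noncommutative distribution to the $S_j$ and $K_l$ in $\mathcal A$ as $k\to\infty$. This is Voiculescu's asymptotic freeness theorem.

PROPOSITION 4.1. *Let $\ell\ge1$ and $0<\eta\le1$, and assume $\ell^4\log q\le cN^2\eta^3$. Outside an event of probability at most $Cme^{-cN}+Ce^{-cN^2\eta^2/\ell^2}$, we have $\|H_j\|\le3$ for all $j$, and*
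$$|\tau_N(U_v)-\tau(g_v)|\le\eta \tag{4.1}$$
*for every control $v$ of duration at most $\ell$. If also $\ell^2\log q\le cN\eta^3$, then, outside a further event of probability at most $Ce^{-cN\eta^2}$, these controls satisfy*
$$|\langle x_0,U_vx_0\rangle-\tau(g_v)|\le2\eta. \tag{4.2}$$

*Proof.* We may assume that the duration is $\ell$. We first compare expectations for a fixed $v$ by Gaussian interpolation, in the spirit of [CGP22].

Let $n=2^kN$. Use the fixed generators $K_l\otimes1$ and the random generators
$$\sqrt h\,H_j^{(n)}\otimes1_2+\sqrt{1-h}\,H_j^{(2n)},\qquad0\le h\le1,$$
where the superscript is the size and all the GUE matrices are independent. Gaussian integration by parts and the identity $\mathbb E[H^{(n)}YH^{(n)}]=\tau_n(Y)1$ give
$$\frac d{dh}\mathbb E\,\tau_{2n}(U_v)=-\sum_j\iint_{s<s'}\bar v_j(s)\bar v_j(s')\sum_{\Pi}\mathbb E\big[\tau_{2n}(A\Pi)\,\tau_{2n}(B\Pi)\big]\,ds\,ds'.$$
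Here $B=U_v(s')U_v(s)^{-1}$, $A=U_v(s)U_v(\ell)U_v(s')^{-1}$, and $\Pi$ runs over the three Pauli matrices in the last tensor factor.

The law of the generators is invariant under conjugation by $1\otimes U(2)$, so both traces have mean zero. By Duhamel's formula they are $(\ell/n)$-Lipschitz functions of the underlying standard Gaussian variables. The derivative is thus $O(\ell^4/n^2)$. Summing over $k$ and using asymptotic freeness, we obtain
$$|\mathbb E\,\tau_N(U_v)-\tau(g_v)|\le C\ell^4/N^2\le\eta/4 .$$

Now divide $[0,\ell]$ into $n_0=\lceil36\ell^2/\eta\rceil$ equal steps. Consider the $q^{n_0}$ controls which are equal to a vertex of $\Delta$ on each step. For each of them, the left side of (4.1) exceeds $\eta/2$ with probability at most $Ce^{-cN^2\eta^2/\ell^2}$. The first hypothesis allows a union bound. The second allows a union bound giving $|\langle x_0,U_vx_0\rangle-\tau_N(U_v)|\le\eta$ for the same controls.

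We pass to arbitrary controls by the averaging device of [Cam19]. On a step of length $h=\ell/n_0$, let $v^*$ be the mean of $v$. The propagator on this step differs from $\sum_\alpha v_\alpha^*e^{-ihX_\alpha}$ by at most $9h^2$, and both are contractions. Hence $U_v$ is within $9\ell^2/n_0\le\eta/4$ of a convex combination of end points of the $q^{n_0}$ controls. The same combination approximates $g_v$ equally well. Since (4.1) and (4.2) involve linear functions of the end points, both follow. □

### 4.2. Approximate targets

*Proof of Theorem 2.3.* Apply Proposition 4.1 with $\eta=\varepsilon^2$ and with $\ell$ equal to twice the upper bound on $T$. This gives the stated probability. We may assume $T'\le T$ and $9\sqrt{m\varepsilon}<1$.

For unitaries, $\min_{|\zeta|=1}|\zeta y-z|^2=2-2|\tau(z^*y)|$. So (4.1), applied to $U_u(T)^{-1}U_v(T')$, gives a phase $\zeta$ with
$$|\zeta g_v(T')-g_u(T)|\le\varepsilon':=\sqrt3\,\varepsilon.$$

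Put $M_u=\sum_jM_u^j$ and $M_v=\sum_jM_v^j$. Then $M_u\ge0$ and $\mathrm{tr}\,M_u=T$. For $0<h\le1$ let
$$\Theta=M_u(M_u+h^3)^{-1},\qquad\text{so that}\quad0\le\Theta\le1,\quad\Theta\le h^{-3}M_u.$$
The curve $g_u$ is within $h$ of a subspace of dimension at most $2T/h$. Splitting the trace along this subspace gives $\mathrm{tr}\,\Theta\le3T/h$. Therefore
$$\mathrm{tr}(\Theta M_u)=T-h^3\,\mathrm{tr}\,\Theta\ge(1-3h^2)T,\qquad\mathrm{tr}(\Theta M_v)\le T'.$$
The inequality $\Theta\le h^{-3}M_u$ also gives
$$\|(\bar\zeta\rho_v-\rho_u)\Theta^{1/2}\|_{\rm HS}^2\le h^{-3}T\varepsilon'^2 .$$
By Lemma 3.1 and the Cauchy–Schwarz inequality,
$$|\mathrm{tr}\,\Theta(M_v-M_u)|\le2m\,(3T/h)^{1/2}(h^{-3}T)^{1/2}\varepsilon'=6m\varepsilon Th^{-2}.$$
Choosing $h^2=\sqrt{m\varepsilon}$ gives $T'\ge(1-9\sqrt{m\varepsilon})T$. □

### 4.3. Expansion of the end point

Let $u$ satisfy Assumption 2.1, let $v$ have duration $T$, and keep the notation of section 3.4. The matrix counterpart of $L_T$ is
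$$\mathbf L:=\int_0^TU_u^{-1}X(\delta v)U_u\,dt=\int_0^TU_u^{-1}\big(X(\psi)+i[X(\varphi),X(u)]\big)U_u\,dt. \tag{4.3}$$
The second equality follows from (3.9) by integration by parts.

LEMMA 4.2. *If $\|X_\alpha\|\le3$ for all $\alpha$, then*
$$\|U_u(T)^{-1}U_v(T)-1+i\mathbf L\|\le CD\,\|\delta v\|_1 .$$

*Proof.* We use the Goh transformation. The matrix $Q=X(\varphi)$ commutes with its derivative and vanishes at $0$ and $T$. Thus $e^{iQ}U_v$ has the same end points as $U_v$, and its Hamiltonian is
$$e^{iQ}\big(X(u)+X(\psi)\big)e^{-iQ}=X(u)+\big(X(\psi)+i[Q,X(u)]\big)+O\big(|\varphi|^2+|\varphi||\psi|\big).$$
By (3.9), this Hamiltonian differs from $X(u)$ by $O(D)$ in $L^1$, and the last term has integral $O(D\|\delta v\|_1)$. Duhamel's formula gives the statement, since $D^2\le CD\|\delta v\|_1$. □

LEMMA 4.3. *There is an absolute constant $C_0$ with the following property. Suppose that $\|X_\alpha\|\le3$ for all $\alpha$ and that (4.2) holds with $\ell=6R$ and $\eta\le R^{-C_0}$. If $P$ is the orthogonal projection onto $x_0^\perp$, then $D\lesssim|P\mathbf Lx_0|$.*

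*Proof.* By (4.3), $\mathbf L$ is an integral, of total mass $O(D)$, of terms $U_u^{-1}X_\alpha U_u$ and $U_u^{-1}X_\alpha X_{\alpha'}U_u$. The free variation $L_T$ has the same representation.

In $\mathbf L$, $\mathbf L^2$, $L_T$, and $L_T^2$, replace each inserted generator $X$ by $i(e^{-ihX}-1)/h$, where $h\le1$. Each term changes by $O(h)$. It becomes a combination of at most $16$ end points of duration at most $4T+4\le6R$, with coefficients of modulus at most $h^{-4}$. Taking $h=\eta^{1/5}$ and using (4.2), we get
$$|P\mathbf Lx_0|^2=\langle x_0,\mathbf L^2x_0\rangle-\langle x_0,\mathbf Lx_0\rangle^2=|L_T-\tau(L_T)|^2+O(\eta^{1/5}D^2).$$
For large $C_0$ the statement follows from Proposition 3.6. □

### 4.4. The proof

*Proof of Theorem 2.2.* Fix $a$ as in section 3. Put $R=N^c$, $\ell=6R$, and $\eta=R^{-C_2}$, where $C_2\ge C_0$ is a large absolute constant chosen below. We have $\log q\le CR$. If $c$ is small in terms of $C_2$ and $N$ is large, both hypotheses of Proposition 4.1 hold, and its conclusions fail with probability at most $\exp(-N^c)$. We work on the event where they hold.

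Let $u$ and $v$ be as in the theorem. Prolong $v$ to $[0,T]$ by the value $(e_1+e_{m+1})/2$. Then
$$U_u(T)^{-1}U_v(T)x_0\in\mathbb Cx_0. \tag{4.4}$$
By (4.2), $|\tau(g_r^{-1}g_v(T))|\ge1-2\eta$. Hence $|\zeta g_v(T)-g_r|\le2\sqrt\eta$ for some phase $\zeta$, and Proposition 3.5 gives
$$\|\delta v\|_1\lesssim\eta^{1/18}.$$
Apply $P$ to (4.4). Lemmas 4.3 and 4.2 yield
$$D\lesssim|P\mathbf Lx_0|\le CD\,\|\delta v\|_1\lesssim\eta^{1/18}D .$$
The exponents implicit in $\lesssim$ do not depend on $C_2$. For large $C_2$ we obtain $D\le D/2$, so $D=0$ and $v=u$ almost everywhere. Since $u$ never takes the value used in the prolongation, $T'=T$. □

*Proof of Corollary 2.4.* Lemma 4.3 holds for every control $v$ of duration $T$. It gives
$$|P\mathbf Lx_0|\ge R^{-C}\int_0^T\sum_\alpha v_\alpha\omega_\alpha\,dt .$$
Both $P\mathbf Lx_0$ and the integral are affine in $v$. By separation of convex sets in finite dimension, there is $\lambda\in x_0^\perp$ such that, for all $v$,
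$$\mathrm{Re}\langle\lambda,i\mathbf Lx_0\rangle\ge R^{-C}\int_0^T\sum_\alpha v_\alpha\omega_\alpha\,dt.$$
The adjoint covector $U_u(t)\lambda$ has Hamiltonians
$$h_\alpha(t)=\mathrm{Re}\langle U_u(t)\lambda,-iX_\alpha U_u(t)x_0\rangle.$$
Since $v$ is arbitrary, the last inequality means that
$$h_{j_k}(t)-h_\alpha(t)\ge R^{-C}\omega_\alpha(t),\qquad t\in[t_{k-1},t_k].$$
So the maximizing vertex is unique away from the switching times, and there are exactly two at each switching time. Their Hamiltonians separate at a nonzero rate, which is the strict bang-bang Legendre condition.

Finally, moving the switching times by small amounts $\varepsilon_k$ gives $|\beta_k|=|\varepsilon_k|$. Lemma 4.3 then shows that the differential of the end point is injective. □
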